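\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{An elementary proof of the quantum speedup\\ of leverage score sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao showed that a block-encoding of a matrix lets a quantum computer sample by leverage scores without computing them, and also estimate any single score. That proof rests on quantum singular value transformation. We give an elementary proof of the same theorem, with the same output states. Up to a logarithmic normalization, the polar factor of the matrix is an average of ordinary Grover circuits of different lengths, with weights given in closed form. This follows from a three-term recurrence and the Fourier series of the square wave. Amplitude amplification and estimation then finish the proof.
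\end{abstract}

\section{Introduction}

Many randomized algorithms for regression and low-rank approximation shrink a matrix by keeping a few rows or columns, drawn with probabilities proportional to their leverage scores \cite{Mahoney}. Shao \cite{Shao} gave a quantum algorithm that draws such samples directly from a block-encoding of the matrix.

The hard step is to implement the polar factor of the matrix. Shao does this by quantum singular value transformation (QSVT) \cite{GSLW}, which brings in two substantial results. One is a bounded polynomial approximation of the sign function. The other is the existence of phase factors that realize such a polynomial as a circuit. In this paper we prove the theorem without either of them.

\subsection{Main result}

Let $A=UDV^T$ be the singular value decomposition (SVD) of a real $n\times d$ matrix of rank $r\ge1$, with $D={\rm diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. The polar factor of $A$ is $UV^T$. The squared norms of its rows and columns are the leverage scores.

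\begin{thm}[Shao \cite{Shao}; informal version of Theorem \ref{thm:main}]
Suppose that $A/\alpha$ has a block-encoding of cost $O(T)$. Then the state whose amplitudes are the entries of $UV^T/\sqrt r$ can be prepared in cost $\tO\big((T\alpha/\sigma_r)\sqrt{\min(n,d)/r}\big)$. Any leverage score $\Lev$ can be estimated to within $\eps\sqrt{\Lev}+\eps^2$ in cost $\tO(T\alpha/(\sigma_r\eps))$.
\end{thm}

The idea is as follows. Write $\sigma_i/\alpha=\sin\theta_i$. For odd $k$, a Grover circuit with $k$ calls to the block-encoding replaces $\sin\theta_i$ by $\sin k\theta_i$. The polar factor has $1$ in this position, and
\[
1=\frac4\pi\Big(\sin\theta+\frac{\sin3\theta}{3}+\frac{\sin5\theta}{5}+\cdots\Big),\qquad 0<\theta<\pi .
\]
This series converges slowly. Averaging the identity a few times over small shifts of $\theta$ leaves the left side unchanged and makes the tail exponentially small. What remains is a short positive combination of Grover circuits, and we run them in superposition. Table \ref{table} compares the two proofs.

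\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
 & {\bf Proof in \cite{Shao}} & {\bf This paper}\\ \hline
{\bf Scalar function} & bounded sign polynomial \cite{GSLW} & averaged square wave (Lemma \ref{lem:wave})\\ \hline
{\bf Circuit} & QSVT with phase factors \cite{GSLW} & Grover iterations (Lemma \ref{lem:grover})\\ \hline
{\bf Last step} & amplification and estimation \cite{BHMT} & the same\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{table}
\end{table}

The weights have a logarithmic sum, so our circuit costs one logarithmic factor more than QSVT. This is absorbed by the $\tO$ in Shao's statement.

\subsection{Related works}

Earlier quantum algorithms for leverage scores are surveyed in \cite{Shao}. The reduction to the polar factor and the final amplification and estimation steps below are Shao's.

The polar factor and the matrix sign function have several known implementations. Lloyd et al.\ \cite{Lloyd} evolve under the Hermitian dilation of $A$, estimate its eigenvalues, apply their signs and uncompute. The QSVT construction is in \cite{GSLW,QR}. Tang and Tian \cite{TT} streamlined QSVT, while keeping both the phase factors and the bounded approximation step. Alase \cite{Alase} avoids phase factors by interpolation, and Low \cite[Section 5.3.3]{Low} obtains the sign function from a general theory of analytic transducers.

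The closest work is that of Gribling, Kerenidis and Szil\'agyi \cite[Appendix A.2]{GKS}. They approximate the sign function by an error function and show that its Chebyshev coefficients have logarithmic $\ell_1$-norm. One can therefore implement it as a linear combination of walk steps, by the method of Childs, Kothari and Somma \cite{CKS} (see also \cite{CW}). We use the same kind of circuit, but a simpler analysis. The error function, its expansion in Bessel coefficients and the inequality needed to bound them are all replaced by one exact identity, whose coefficients visibly lie between $0$ and $4/(\pi k)$.

Repeated averaging is a classical device, found in Vinogradov's smoothing lemma \cite{Vinogradov} and in Lanczos's $\sigma$-factors \cite{Lanczos}. Other smoothings of the square wave have been used for ground-state energy estimation \cite{LT} and as an input to QSVT \cite{UNWT}. Our contribution is to put these elementary devices together into a short and complete proof of Shao's theorem.

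\subsection{Outline of this paper}

Section \ref{sec:pre} fixes the model, and Section \ref{sec:main} contains the whole proof. The two short sections after it are complements. Section \ref{sec:doubling} removes the extra logarithm when only samples and estimates are wanted. Section \ref{sec:lower} shows that Shao's convention on the output states is necessary.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $m=\min(n,d)$. As in \cite{Shao}, $\tO$ hides polylogarithmic factors in all parameters. Sums over $k$ run over positive odd integers.

\section{Preliminaries}
\label{sec:pre}

\subsection{Background on quantum computing}

\begin{defn}[Block-encoding]
Let $U_A$ be a unitary on $a$ ancilla qubits and a register of dimension at least $\max(n,d)$. For $p\in\{n,d\}$, let $E_p$ be the isometry $\ket j\mapsto\ket{0^a}\ket j$ on $\mathbb C^p$. The corner of $U_A$ is $B=E_n^\dagger U_AE_d$. We call $U_A$ an $(\alpha,a,\eps_0)$ block-encoding of $A$ if $\|A-\alpha B\|\le\eps_0$.
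\end{defn}

The inverse $U_A^\dagger$ is then a block-encoding of $A^T$ with the same parameters. We assume $\|A\|\le\alpha$, which can be arranged by replacing $(\alpha,\eps_0)$ with $(\alpha+\eps_0,2\eps_0)$. As in \cite{Shao}, the algorithm knows $\alpha$ and $\sigma_r$. A lower bound on $\sigma_r$ may be used in its place.

Cost is the number of one- and two-qubit gates. After idle ancillas are dropped, a circuit $U_A$ of cost $O(T)$ has $\tO(T)$ qubits. Testing for the range of $E_p$, or reflecting about it, therefore costs $\tO(T)$.

The next lemma is the only quantum result that we quote in the proof. It is also used in \cite{Shao}.

\begin{lem}[Amplitude amplification and estimation \cite{BHMT}]
\label{lem:BHMT}
Let a unitary circuit prepare $\ket\psi$, let $P$ be a projector, and put $p=\|P\ket\psi\|^2$. A round consists of $O(1)$ uses of the circuit, its inverse, and the tests for $P$ and for the all-zero state.
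\begin{enumerate}
\item If $p>0$, then $P\ket\psi/\sqrt p$ can be prepared in $O(1/\sqrt p)$ expected rounds, without knowing $p$.
\item For any integer $M\ge1$, $O(M)$ rounds give a number $\tilde p$ such that $|\tilde p-p|\le2\pi\sqrt p/M+\pi^2/M^2$ with probability at least $8/\pi^2$.
\end{enumerate}
\end{lem}

\subsection{Leverage scores}

The row and column leverage scores of $A$ are
\[
\Lev_{R,i}=\|\bra iU\|^2=\|VU^T\ket i\|^2,\qquad \Lev_{C,j}=\|V^T\ket j\|^2=\|UV^T\ket j\|^2 .
\]
Each family sums to $r$. Our target is the state
\begin{equation}
\label{eq:Phi}
\ket\Phi=\frac1{\sqrt r}\sum_{j=1}^dUV^T\ket j\otimes\ket j=\frac1{\sqrt r}\sum_{i=1}^n\ket i\otimes VU^T\ket i .
\end{equation}
Measuring its first register gives $i$ with probability $\Lev_{R,i}/r$, and measuring its second gives $j$ with probability $\Lev_{C,j}/r$. By the convention at the start of \cite[Section 3]{Shao}, the states $\ket{\Lev_R}$ and $\ket{\Lev_C}$ in Shao's theorem stand for $\ket\Phi$ and for $\ket\Phi$ with its registers swapped. We prepare these same states.

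\section{Leverage score sampling from Grover iterations}
\label{sec:main}

\subsection{The polar factor as an average of Grover circuits}

For a matrix $X$ with $\|X\|\le1$, write its SVD as $X=\sum_i\sin\theta_i\ket{x_i}\bra{y_i}$ with $0<\theta_i\le\pi/2$, and set
\[
S_k(X)=\sum_i\sin(k\theta_i)\ket{x_i}\bra{y_i}.
\]
The first lemma is the familiar analysis of Grover's algorithm, written for matrices. Its second part uses the dilation argument of \cite[Lemma 22]{GSLW}, and is needed only when $\eps_0>0$.

\begin{lem}
\label{lem:grover}
Let $t\ge0$ be an integer and let $k=2t+1$.
\begin{enumerate}
\item Let $X=F^\dagger YE$, where $Y$ is unitary and $E,F$ are isometries. Put $Q=YEE^\dagger Y^\dagger$ and $G=(2Q-I)(I-2FF^\dagger)$. Then $F^\dagger G^tYE=S_k(X)$.
\item If $\|X\|,\|X'\|\le1$, then $\|S_k(X)-S_k(X')\|\le3k\|X-X'\|^{1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1). Since $F^\dagger(I-2FF^\dagger)=-F^\dagger$ and $F^\dagger QF=XX^\dagger$, we have
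\[
F^\dagger(G+G^{-1})=-2F^\dagger(2Q-I)FF^\dagger=(2I-4XX^\dagger)F^\dagger .
\]
So the matrices $X_t=F^\dagger G^tYE$ satisfy $X_{t+1}+X_{t-1}=(2I-4XX^\dagger)X_t$. Also $X_0=X$, and $X_{-1}=-X$ because $QYE=YE$. The matrices $S_{2t+1}(X)$ have the same initial values. They obey the same recurrence, because $\sin(k+2)\theta+\sin(k-2)\theta=(2-4\sin^2\theta)\sin k\theta$.

(2). Put $e=\|X-X'\|\le2$. Apply part 1 to the unitary
\[
Y=\begin{pmatrix}X&\sqrt{I-XX^\dagger}\\ \sqrt{I-X^\dagger X}&-X^\dagger\end{pmatrix}
\]
and to its counterpart $Y'$ for $X'$. Positive semidefinite matrices satisfy $\|\sqrt Z-\sqrt{Z'}\|\le\|Z-Z'\|^{1/2}$ \cite[Theorem X.1.1]{Bhatia}, so $\|Y-Y'\|\le e+\sqrt{2e}\le3\sqrt e$. The product $G^tY$ consists of fixed reflections and $k$ factors $Y$ or $Y^\dagger$. Replacing these factors one at a time gives the claim.
\end{proof}

The second lemma supplies the weights.

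\begin{lem}
\label{lem:wave}
Let $0<\delta\le1$, let $\ell\ge2$ be even, and put
\[
h=\frac\delta\ell,\qquad K=\Big\lceil\frac2h\Big\rceil,\qquad c_k=\frac4{\pi k}\Big(\frac{\sin kh}{kh}\Big)^{\ell}\ \ge 0 .
\]
Then $\sum_kc_k\sin k\theta=1$ for all $\theta\in[\delta,\pi-\delta]$, and $\sum_{k>K}c_k\le2^{-\ell}$.
\end{lem}

\begin{proof}
The square wave ${\rm sign}(\sin\theta)$ has Fourier series $\sum_k\frac4{\pi k}\sin k\theta$. Averaging over $[\theta-h,\theta+h]$ multiplies $\sin k\theta$ by $\sin(kh)/(kh)$. Averaging $\ell$ times therefore gives a continuous function $f$ with Fourier series $\sum_kc_k\sin k\theta$. The coefficients are summable, so this series equals $f$ everywhere. For $\theta\in[\delta,\pi-\delta]$, the value $f(\theta)$ is a weighted average of the square wave over $(\theta-\delta,\theta+\delta)\subseteq(0,\pi)$, and so it is $1$. Finally,
\[
\sum_{k>K}c_k\le\frac4\pi\int_K^\infty\frac{dx}{x(xh)^\ell}=\frac{4}{\pi\ell}(Kh)^{-\ell}\le2^{-\ell}.\qedhere
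\]
\end{proof}

From now on $\delta=\sigma_r/\alpha$, so $K=\lceil2\ell\alpha/\sigma_r\rceil$. Every angle $\theta_i=\arcsin(\sigma_i/\alpha)$ lies in $[\delta,\pi/2]$, and Lemma \ref{lem:wave} gives the exact identity
\begin{equation}
\label{eq:identity}
UV^T=\sum_kc_k\,S_k(A/\alpha).
\end{equation}
We implement its terms with $k\le K$. Their total weight is $\Lambda=\sum_{k\le K}c_k\le\frac4\pi(1+\ln K)$.

\begin{prop}
\label{prop:polar}
Let $U_A$ be an $(\alpha,a,\eps_0)$ block-encoding of $A$ of cost $O(T)$, and put $\gamma=3K\sqrt{\eps_0/\alpha}$. There is a circuit $C$ of cost $\tO(KT)$ whose corner is $W/\Lambda$, where
\[
\|W-UV^T\|\le2^{-\ell}+\gamma,\qquad \|W-UV^T\|_F\le2^{-\ell}\sqrt r+\gamma\sqrt m .
\]
\end{prop}

\begin{proof}
Let $G$ be as in Lemma \ref{lem:grover}, with $Y=U_A$, $E=E_d$ and $F=E_n$. The circuit $C$ has three steps.
\begin{enumerate}
\item Prepare $\sum_{2t+1\le K}\sqrt{c_{2t+1}/\Lambda}\,\ket t$ in a new ancilla register.
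\item Apply $U_A$, and then apply $G^t$ controlled on $t$.
\item Apply the inverse of the circuit in step 1.
\end{enumerate}
Steps 1 and 3 cost $\tO(K)$, using one controlled rotation for each node of a binary tree. Step 2 uses $O(K)$ controlled copies of $G$, as bit $b$ of $t$ controls $G^{2^b}$. By Lemma \ref{lem:grover}(1), the corner of $C$ is $W/\Lambda$ with $W=\sum_{k\le K}c_kS_k(B)$.

Let $W_0=\sum_{k\le K}c_kS_k(A/\alpha)$. By (\ref{eq:identity}) and the tail bound, $W_0-UV^T=U\Delta V^T$, where $\Delta$ is an $r\times r$ diagonal matrix with $\|\Delta\|\le2^{-\ell}$. The matrix $W-W_0$ has rank at most $m$. By Lemma \ref{lem:grover}(2), its norm is at most $3\sqrt{\eps_0/\alpha}\sum_{k\le K}kc_k$. This is at most $\gamma$, since $\sum_{k\le K}kc_k\le\frac2\pi(K+1)\le K$. Both bounds follow.
\end{proof}

\subsection{Sampling and estimation}

We now prove \cite[Theorem 10]{Shao}. That statement leaves the accuracy of the block-encoding implicit. We spell it out in (\ref{eq:accuracy}); the error analysis in \cite[Section 2.1]{Shao} imposes a condition of the same form.

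\begin{thm}
\label{thm:main}
Let $A$ be a real $n\times d$ matrix of rank $r\ge1$ with smallest nonzero singular value $\sigma_r$, and let $0<\eps<1$. Suppose that we have an $(\alpha,a,\eps_0)$ block-encoding of $A$ of cost $O(T)$, with
\begin{equation}
\label{eq:accuracy}
\eps_0\le\frac{r}{m\alpha}\Big(\frac{\eps\sigma_r}{360\log_2(2/\eps)}\Big)^2 .
\end{equation}
\begin{enumerate}
\item A state within distance $\eps$ of $\ket\Phi$ can be prepared in expected cost
\[
\tO\Big((T\alpha/\sigma_r)\sqrt{\min(n,d)/r}\Big).
\]
The dependence on $1/\eps$ is polylogarithmic, and $r$ need not be known.
\item For any given row or column, with leverage score $\Lev$, one can compute in cost $\tO(T\alpha/(\sigma_r\eps))$ a number $\widetilde\Lev$ such that, with probability at least $8/\pi^2$,
\[
|\widetilde\Lev-\Lev|\le\eps\sqrt\Lev+\eps^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\ell$ be the least even integer with $2^{-\ell}\le\eps/8$. Then $\ell\le5\log_2(2/\eps)$ and $K\le3\ell\alpha/\sigma_r$, so (\ref{eq:accuracy}) gives $\gamma\le(\eps/8)\sqrt{r/m}$. With $\tau=\eps/4$, Proposition \ref{prop:polar} yields
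\begin{equation}
\label{eq:close}
\|W-UV^T\|\le\tau,\qquad\|W-UV^T\|_F\le\tau\sqrt r .
\end{equation}

(1). By (\ref{eq:Phi}), transposing $A$ only swaps the registers of $\ket\Phi$, so we may assume $d=m$. Apply $C$ to the first half of $d^{-1/2}\sum_{j=1}^d\ket j\ket j$, with all ancillas zero. The part of the result in which the ancillas are zero and the first index is at most $n$ is
\[
\frac1{\Lambda\sqrt d}\sum_{j=1}^dW\ket j\otimes\ket j .
\]
By (\ref{eq:close}), its norm is at least $\frac3{4\Lambda}\sqrt{r/d}$. Lemma \ref{lem:BHMT}(1) prepares its normalization in $O(\Lambda\sqrt{d/r})$ expected rounds, each of cost $\tO(KT)$. The distance of the output from $\ket\Phi$ is
\[
\Big\|\frac W{\|W\|_F}-\frac{UV^T}{\sqrt r}\Big\|_F\le\frac{2\|W-UV^T\|_F}{\sqrt r}\le2\tau<\eps .
\]

(2). By transposition, it is enough to treat $\Lev=\Lev_{C,j}$. Put $w=\|W\ket j\|$, so that $|w-\sqrt\Lev|\le\tau$ by (\ref{eq:close}). On input $\ket j$, the output of $C$ passes the same test as above with probability $p=w^2/\Lambda^2$. Apply Lemma \ref{lem:BHMT}(2) with $M=\lceil\pi\Lambda/\tau\rceil$ and return $\widetilde\Lev=\Lambda^2\tilde p$. The cost is $\tO(MKT)$. With probability at least $8/\pi^2$,
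\[
|\widetilde\Lev-\Lev|\le(2\tau w+\tau^2)+|w^2-\Lev|\le4\tau\sqrt\Lev+4\tau^2\le\eps\sqrt\Lev+\eps^2 .\qedhere
\]
\end{proof}

As usual, a factor $O(\log(1/\eta))$ in the cost gives a worst-case bound with failure probability $\eta$. In part 1 we restart long runs, and in part 2 we take a median.

\section{A variant without Fourier series}
\label{sec:doubling}

Lemma \ref{lem:wave} is needed only to obtain $\ket\Phi$ with no entangled workspace. For samples and estimates alone, it is enough to continue Grover's search until it succeeds. We use the growing schedule of Boyer, Brassard, H\o yer and Tapp \cite{BBHT}, without randomization. As in Marriott and Watrous \cite{MW}, the state is reused after a failed test.

\begin{prop}
Suppose that $\eps_0=0$ and $0<\eps<1$. One can sample rows or columns by leverage scores, with every probability correct to a factor $1\pm\eps$, using $O\big((\alpha/\sigma_r)\sqrt{m/r}\,\log(2/\eps)\big)$ expected calls to $U_A^{\pm1}$. The estimate in Theorem \ref{thm:main}(2) can be obtained with $O\big((\alpha/(\sigma_r\eps))\log(2/\eps)\big)$ calls.
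\end{prop}

\begin{proof}
With one more ancilla we may double $\alpha$. Then $\theta_i\le\pi/6$, and so $\sin2\theta_i\ge\sigma_r/\alpha$. Let $G$ and $\ell$ be as before, and let $q$ be least with $2^q\ge2\alpha/\sigma_r$. Apply $U_A$ and test for the range of $E_n$. As long as the tests fail, apply $G^t$ and test again, where $t$ runs $\ell$ times through the list $1,2,4,\dots,2^{q-1}$. Store the outcomes in fresh qubits, so that the circuit is unitary. It makes $O(\ell\alpha/\sigma_r)$ calls.

Let $u_i,v_i$ be the columns of $U,V$, and write $U_AE_dv_i=\sin\theta_i\,E_nu_i+\cos\theta_i\,w_i$ with $E_n^\dagger w_i=0$. Both reflections in $G$ preserve the plane of $E_nu_i$ and $w_i$, and $G$ rotates it by $2\theta_i$. Each failed test returns the state to $w_i$. Hence one pass through the list fails with amplitude
\[
\cos2\theta_i\,\cos4\theta_i\cdots\cos2^q\theta_i=\frac{\sin2^{q+1}\theta_i}{2^q\sin2\theta_i},
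\]
which has absolute value at most $1/2$. The successful branch thus maps $v_i$ to $u_i\otimes g_i$, where the record $g_i$ satisfies $1-4^{-\ell}\le\|g_i\|^2\le1$. For $v\in\ker A$, the vector $U_AE_dv$ is fixed by $G$ and fails every test.

On input $\ket j$, the success probability is $\sum_iV_{ji}^2\|g_i\|^2$, which lies between $(1-4^{-\ell})\Lev_{C,j}$ and $\Lev_{C,j}$. Since $4^{-\ell}\le\eps^2/64$, Lemma \ref{lem:BHMT}(2) with $M=\lceil2\pi/\eps\rceil$ gives the estimate. Row scores follow by transposition.

For sampling, assume $d=m$ and use half of the maximally entangled state as input. The successful branch is $d^{-1/2}\sum_iu_i\otimes g_i\otimes v_i$, of squared norm at least $3r/(4d)$. Its reduced states on the outer registers are proportional to $\sum_i\|g_i\|^2u_iu_i^T$ and $\sum_i\|g_i\|^2v_iv_i^T$. Amplify this branch by Lemma \ref{lem:BHMT}(1) and measure.
\end{proof}

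\section{A lower bound for the one-register state}
\label{sec:lower}

Before identifying it with $\ket\Phi$, Shao defines $\ket{\Lev_R}$ as the one-register state $\sum_i\sqrt{\Lev_{R,i}/r}\,\ket i$. No black-box algorithm can prepare that state within the bound of Theorem \ref{thm:main}, so the identification is a necessary part of the statement.

\begin{prop}
Let $n$ be a power of $4$. Even when $d=r=\alpha=\sigma_r=1$ and $\eps_0=0$, preparing $\sum_i\sqrt{\Lev_{R,i}}\,\ket i$ to trace distance $1/10$ requires $\Omega(n^{1/6})$ calls to $U_A^{\pm1}$.
\end{prop}

\begin{proof}
Write $n=N^2$ with $N=2^b$. Deciding whether $f:\{0,1\}^b\to\{0,1\}^b$ is one-to-one or two-to-one takes $\Omega(N^{1/3})$ quantum queries \cite{AS,Kutin}. One query between two layers of Hadamard gates gives a unitary whose first column is the real unit vector
\[
A=\frac1N\sum_{x,y}(-1)^{x\cdot y}\ket{y,f(x)} .
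\]
The state to be prepared is $\sum_i|A_i|\,\ket i$. If $f$ is one-to-one, this is the uniform superposition. If $f$ is two-to-one, at least half of its entries vanish, so its squared overlap with the uniform superposition is at most $1/2$. Projecting an approximate copy onto the uniform superposition thus succeeds with probability at least $9/10$ in the first case and at most $6/10$ in the second. A constant number of copies decides the problem.
\end{proof}

\section{Conclusions}

Shao's theorem follows from the identity (\ref{eq:identity}) together with amplitude amplification and estimation. The circuit for the polar factor is explicit, and its only classical preprocessing is to evaluate the weights $c_k$ and load them into a state. It would be interesting to find an equally short argument that prepares $\ket\Phi$ itself without the factor $\Lambda$.

\end{document}
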